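# Differentially Private Estimation of Many Survey Means: The Asymptotic Price of Tailoring Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeman, Si and Reiter reduce the noise in a differentially private survey mean by shrinking the survey weights, and they suggest tailoring privacy budgets to variables that need different amounts of shrinkage. We determine how far this idea can be taken for $d$ variables with a common range, under total squared error conditional on the sample. Our benchmark is an oracle that sees the confidential sample, chooses every shrinkage parameter and divides the budget optimally. Let $K$ be the ratio of the largest allowed weight to the uniform weight.

Under zero-concentrated differential privacy with budget at most one, in large enough samples that allow weights of half the uniform weight, every fixed division of the budget loses a worst-case factor $\Omega(\min\{d,K\})$ against the oracle. We give an adaptive algorithm that loses only $O(\log K)$ for every $d$, and we prove that its leading constant is optimal as $K\to\infty$. The constant is not monotone in $d$. It rises from 4 to 8, falls to 2 as $d$ reaches $K$, and stays there. The matching lower bound needs a polynomial sample size for $d\le K$, and one exponential in $d/K$ beyond that. Under $(\epsilon,\delta)$-differential privacy, the loss against the corresponding oracle is bounded by a constant once $d\ge CK\log^2(1/\delta)$.

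**Keywords:** budget allocation; concentrated differential privacy; lower bounds; oracle inequalities; survey weights

## 1 Introduction

A survey rarely measures only one thing. An agency that publishes many survey-weighted means under differential privacy (DP) must decide how much of the weighting to keep for each variable, and how much of the privacy budget to spend on it. These decisions interact. Dropping the weights divides the sensitivity of a mean by the weight ratio $K$. A variable whose weights are ignorable therefore needs little budget, and the savings can go to variables whose weights matter.

Seeman, Si and Reiter [SSR24] address the first decision. They shrink the weights linearly toward a constant and compute the shrinkage that minimizes the error of one noisy mean. They find that the best shrinkage differs across variables, and they point to this as a way to tailor budgets when several means are released. However, the best division of the budget depends on the confidential data. Learning which of $d$ variables need their weights could use up the budget that one hoped to save.

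We show that all but a factor $O(\log K)$ of the possible gain can be realized, however large $d$ is, and we identify that factor to first order. Put $\kappa=\min\{d,K\}$ and $\gamma=\log\kappa/\log K$, and define

$$
\Gamma(d,K)=\frac{c(\gamma)\log K}{(1+\kappa/K)^2},\qquad
c(\gamma)=\begin{cases}\dfrac{(2-\gamma)^2}{1-\gamma},&0\le\gamma\le 2/3,\\[2mm] 8\gamma,&2/3\le\gamma\le1.\end{cases}\tag{1}
$$

The *price* of a mechanism is the largest ratio, over all samples, of its error to the error under the best shrinkage parameters and budgets for that sample.

### 1.1 Contributions

Our results are as follows. The lower bounds assume a budget $\rho\le1$ and that weights as small as half the uniform weight are allowed.

1. In Section 3.1, we prove that in sufficiently large samples every mechanism satisfying $\rho$-zero-concentrated DP (zCDP) has price at least $(1-o(1))\Gamma(d,K)$ as $K\to\infty$. A polynomial sample size suffices for $d\le K$. For $d>K$, it gives a quarter of the bound, and the full bound needs a sample size exponential in $d/K$. We also show that fixing the budgets in advance costs $\Omega(\min\{d,K\})$, so no improvement in the tuning of single variables can solve the problem.

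2. In Section 3.2, we give a polynomial-time $\rho$-zCDP algorithm with price at most $(1+o(1))\Gamma(d,K)$, uniformly in $d$, $\rho$ and the sample size.

3. In Section 3.3, we show that with $d\ge CK\log^2(1/\delta)$ variables and $\epsilon\le1$, an $(\epsilon,\delta)$-DP algorithm comes within a constant factor of the oracle that has budget $\epsilon^2/\log(1/\delta)$.

### 1.2 Related Literature

The theory in [SSR24] treats one variable at a time and gives no lower bound for general mechanisms. We adopt its model and loss function. We do not rely on the privacy analysis of its tuning step, which takes the sensitivity of a squared discrepancy to be the square of its sensitivity. That identity fails in general, since $(t+1)^2-t^2=2t+1$.

Without privacy, logarithmic penalties for imitating an oracle are classical [Bic83, DJ94, BL96]. Armstrong, Kline and Sun [AKS23] study the risk ratio for combining a precise but biased Gaussian estimate with an unbiased one. Our case $d=1$ is the private counterpart of that problem. The new difficulty for many variables is that the noise levels are coupled through the budget and must themselves be chosen privately. Data-dependent noise allocation goes back at least to [XBHG11], which targets relative error.

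Finding the variables that need weights resembles private top-$k$ selection. The standard guarantee there has error proportional to $\sqrt k\log d$ per item, as in sparse mean estimation [CWZ21], and it is essentially tight in the worst case [SU17]. Used directly, it would put a squared logarithm in the price. The closest algorithmic work is the GAP-MAX method [BDRS18], which subtracts the runner-up score before adding noise, and its version with random bins [BKSW19]. We use both ideas. Comparing scores with the $(k+1)$-th largest is also familiar [DR19]. Our additions are a significance test that costs no budget beyond the gap statistic (Lemma 1) and a rule for dividing the budget among bins.

Our lower bounds use the packing and mutual information methods of [HT10, BS16], applied to a new configuration of survey samples. Section 3.3 uses the bounded noise of Dagan and Kur [DK22]. We know of no earlier oracle inequality for joint shrinkage and budget allocation.

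## 2 Background

This section sets up the benchmark and lists the privacy facts that we need. Throughout, $\Lambda=\log K$, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1_J$ is the indicator vector of $J\subseteq[d]$, and $C$ denotes absolute constants that may change from line to line.

### 2.1 Finite Population Estimation

A sample $S$ from a population of size $N$ consists of $n$ records $(y_i,w_i)$, with responses $y_i\in[0,U_Y]^d$ and weights $w_i\in[L_W,U_W]$. The sizes and bounds are public. The weighted and unweighted mean vectors are

$$
\hat\theta=\frac1N\sum_i w_iy_i,\qquad \hat\theta_0=\frac1n\sum_i y_i .
$$

We write $K=U_Wn/N$ and $\Delta=U_WU_Y/N$, and we assume $K\ge2$.

For variable $j$, the estimator of [SSR24] adds Gaussian noise to $(1-\lambda_j)\hat\theta_j+\lambda_j\hat\theta_{0,j}$. This statistic has sensitivity $\Delta_j=\Delta(1-\lambda_j+\lambda_j/K)$. If variable $j$ receives budget $\rho_j$, the total mean squared error about $\hat\theta$ is

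$$
\sum_{j=1}^d\left[\frac{\Delta_j^2}{2\rho_j}+\lambda_j^2(\hat\theta_j-\hat\theta_{0,j})^2\right].
$$

The *oracle loss* $\ell^*_\rho(S)$ is the minimum of this expression over $\lambda\in[0,1]^d$ and budgets with $\sum_j\rho_j=\rho$. By Cauchy–Schwarz, the best budgets are proportional to the $\Delta_j$. Setting $\tau=\Delta/\sqrt{2\rho}$ and $x=(\hat\theta-\hat\theta_0)/\tau$, we get

$$
\ell^*_\rho(S)=\tau^2\min_{\lambda\in[0,1]^d}\left\{\Big(\frac dK+\big(1-\tfrac1K\big)\sum_j(1-\lambda_j)\Big)^2+\sum_j\lambda_j^2x_j^2\right\}.\tag{2}
$$

**Definition 1 (Price).** The price of a mechanism $M$ with values in $\mathbb R^d$ is

$$
\mathcal R(M)=\sup_S\frac{\mathbb E\|M(S)-\hat\theta(S)\|^2}{\ell^*_\rho(S)} .
$$

As in [SSR24], the expectation is over the mechanism only.

### 2.2 Privacy Definitions and Methods

Two samples are *adjacent* if they differ in one record. Each record contributes an amount in $[-U_Y/n,\ \Delta-U_Y/n]$ to $\hat\theta_j-\hat\theta_{0,j}$. Hence adjacent samples satisfy

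$$
\|x-x'\|_\infty\le\sqrt{2\rho}.\tag{3}
$$

**Definition 2.** A mechanism is $\rho$-zCDP if, for all $\alpha>1$, its output laws on adjacent samples have $\alpha$-Rényi divergence at most $\rho\alpha$. It is $(\epsilon,\delta)$-DP if these laws satisfy $P(F)\le e^\epsilon P'(F)+\delta$ for all events $F$.

We use the following facts from [BS16] and, for the first part of (P2), [MT07].

- **(P1)** Adding standard normal noise to a vector with Euclidean sensitivity $\sqrt{2\rho}$ is $\rho$-zCDP.
- **(P2)** If each score $\psi_s$ has sensitivity $\sigma$ and $\pi$ is fixed, drawing $s$ with probability proportional to $\pi_se^{-\psi_s}$ is $(2\sigma,0)$-DP, and hence $2\sigma^2$-zCDP.
- **(P3)** Budgets add under adaptive composition, and post-processing is free.
- **(P4)** If two samples differ in at most $t$ records, the output laws of a $\rho$-zCDP mechanism have $\alpha$-Rényi divergence at most $t^2\rho\alpha$ and Kullback–Leibler (KL) divergence at most $t^2\rho$.
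- **(P5)** $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

## 3 DP Estimation with Tailored Budgets

We begin with the limits that apply to all mechanisms and then attain them. Both arguments use

$$
a_0=\sqrt{2\log\kappa},\qquad b_0=\max\Big\{a_0,\ 2\sqrt{\log(K/\kappa)}\Big\},\qquad h_0=b_0+\frac{a_0^2}{b_0}.
$$

Substitution gives $h_0^2=c(\gamma)\Lambda$, so $\Gamma=h_0^2/(1+\kappa/K)^2$. Also $4\le c(\gamma)\le8$, so $\Lambda\le\Gamma\le8\Lambda$.

### 3.1 Limits on Tailoring

First suppose that the budget is divided before the data are seen. Each variable may then be handled by any method, including any private choice of shrinkage.

**Proposition 1.** *Let $\rho\le1$, $L_W\le N/(2n)$ and $n\ge4K\sqrt{d/\rho}$. Suppose that the $j$-th output of $M$ is by itself $\rho_j$-zCDP, for fixed numbers with $\sum_j\rho_j\le\rho$. Then $\mathcal R(M)\ge\min\{d,K\}/C$.*

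Our main lower bound places no restriction on the form of the mechanism.

**Theorem 1.** *Let $K$ exceed a sufficiently large absolute constant, and let $\rho\le1$ and $L_W\le N/(2n)$. Suppose that*

$$
n\ge\begin{cases}4Kd\sqrt{\Lambda/\rho},& d\le K,\\ 2\Lambda\sqrt{dK/\rho}\;K^{\lceil d\Lambda/K\rceil},& d>K.\end{cases}
$$

*Then every $\rho$-zCDP mechanism satisfies*

$$
\mathcal R(M)\ge\Big(1-C\sqrt{\tfrac{\log\Lambda}{\Lambda}}\Big)\,\Gamma(d,K).
$$

*If $d>K$ and we assume only $n\ge2\Lambda\sqrt{dK/\rho}$, the same bound holds with $\Gamma/4$ in place of $\Gamma$.*

Both results are proved in the Appendix. Each proof uses a single weight vector, which sums to $N$. The bounds therefore persist when the weights are public and calibrated to the population size.

| $d$ | $1$ | $K^{1/2}$ | $K^{2/3}$ | $K/\log K$ | $K/2$ | $K$ or more |
|---|---|---|---|---|---|---|
| limit of $\Gamma/\log K$ | $4$ | $9/2$ | $16/3$ | $8$ | $32/9$ | $2$ |

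*Table 1: The leading constant. The entire rise and fall occurs in $d\le K$, where a polynomial sample size suffices.*

The shape of Table 1 has a simple explanation. When $d\ll K$, the hard samples have at most one variable that needs its weights. A mechanism must identify that variable, which gives $a_0$. It must also keep the probability of a false alarm near $(d/K)^2$, which gives $b_0$. These tasks interact because one can build a central sample lying halfway to every such sample, including the one with no discrepancy.

When $d\ge K$, the hard samples have many discrepant variables, say $k$. A mechanism can concentrate its budget on $\nu$ of them and abandon the others. The worst error is then about $(k-\nu)\nu h_0^2\le k^2h_0^2/4$ in units of $\tau^2$, against an oracle loss of about $k^2$. This accounts for the fall from 8 to 2.

### 3.2 DP Algorithm for Budget Allocation

The algorithm privately selects a set of variables that keep their weights. Its main step tests whether a bin of variables contains a large discrepancy and also locates that discrepancy. The next lemma lets both parts use the same budget.

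**Lemma 1.** *Let $p\in[0,1]$. For $z\in\mathbb R^g$, let $A\ge A'$ be the two largest of the $|z_j|$, with $A'=0$ if $g=1$. The map*

$$
\Phi(z)=\Big(pA+(1-p)A',\ \ \sqrt{p(1-p)}\,\big((|z_j|-A')_+\big)_{j\le g}\Big)
$$

*satisfies $\|\Phi(z)-\Phi(z')\|\le\|z-z'\|_\infty$.*

*Proof.* Cut the segment from $z$ to $z'$ into finitely many closed pieces, on each of which one fixed index attains the maximum. On a piece, only that index can contribute to the second block of $\Phi$, and it contributes $\sqrt{p(1-p)}(A-A')$. If $A$ and $A'$ change by $e$ and $e'$ across the piece, the squared change in $\Phi$ is

$$
(pe+(1-p)e')^2+p(1-p)(e-e')^2=pe^2+(1-p)e'^2 .
$$

Order statistics are 1-Lipschitz in the maximum norm, so $|e|$ and $|e'|$ are at most the length of the piece in that norm. Summing over the pieces proves the claim. ∎

Set

$$
r=1+\lceil\Lambda^{1/16}\rceil,\quad \rho_0=\frac{\rho}{1+4/r^2},\quad a=a_0+r^4,\quad b=b_0+r^4,
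$$

$$
h=b+\frac{a^2}{b},\qquad h'=\Big(1+\frac1r\Big)h,\qquad p=\frac bh .
$$

Then $\sqrt{p(1-p)}=a/h$. In the algorithm and its analysis, $\tau$ and $x$ are computed with $\rho_0$ in place of $\rho$. The variables $Z_j,Z'_\beta,Z''_j$ are independent standard normals, drawn whether or not they are used.

**Algorithm 1: DP survey means with tailored budgets**

1. *Choose a scale.* Let $m_s$ be the $(s+1)$-th largest of the $|x_j|$, with $m_d=0$, and let $\psi_s=m_s+r\sqrt s$. Draw $s\in[d]$ with probability proportional to $s^{-2}e^{-\psi_s/(2r)}$.

2. *Catch very large discrepancies.* With $v_j=(|x_j|-m_s)_+$, let
$$J_1=\Big\{j:\ \frac{v_j}{3r\sqrt s}+Z_j>2\sqrt\Lambda+1\Big\}.$$

3. *Allocate the budget.* Assign the variables independently and uniformly to $B=r^4s$ bins. Let $A_\beta\ge A'_\beta$ be the two largest $|x_j|$ in bin $\beta$, with missing values set to 0. Compute $\tilde A_\beta=A_\beta+\xi_\beta$ with independent $\xi_\beta\sim N(0,r^2B)$. Let $\nu\in\{0,\dots,B\}$ be the largest integer such that at least $\nu$ of the $\tilde A_\beta$ are at least $h'\sqrt\nu$. Call the $\nu$ bins with the largest $\tilde A_\beta$ *funded*.

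4. *Search the funded bins.* Let $J_2$ consist of the variables $j$ whose bin $\beta$ is funded and for which
$$
\frac{pA_\beta+(1-p)A'_\beta}{\sqrt\nu}+Z'_\beta>b\qquad\text{and}\qquad\frac{a\,(|x_j|-A'_\beta)_+}{h\sqrt\nu}+Z''_j>a .
$$

5. *Release.* Let $\hat J=J_1\cup J_2$. Apply the estimator of Section 2.1 with $\lambda_j=0$ on $\hat J$ and $\lambda_j=1$ elsewhere. Divide a budget of $\rho_0/r^2$ in proportion to the $\Delta_j$.

**Theorem 2.** *For all $K\ge2$, $d$, $n$ and $\rho>0$, Algorithm 1 is $\rho$-zCDP and has price at most*

$$
\big(1+C\Lambda^{-1/16}\big)\,\Gamma(d,K).
$$

*In particular, its price is $O(\log K)$. Under the sample-size and other conditions of the first part of Theorem 1, the optimal price is $(1+o(1))\Gamma(d,K)$ as $K\to\infty$, uniformly in the other parameters.*

The proof is in the Appendix. Two features of the algorithm are worth noting. Asymptotically, it spends almost all of its budget on deciding which variables keep their weights. It also uses only $\lambda_j\in\{0,1\}$, although the oracle may use intermediate values.

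### 3.3 Approximate Differential Privacy

For many variables, the logarithm in the price comes from the privacy definition. We compare $(\epsilon,\delta)$-DP mechanisms with the oracle whose budget is $\epsilon^2/\log(1/\delta)$, which up to a constant factor is the budget allowed by (P5).

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\rho=\epsilon^2/\log(1/\delta)$. If $d\ge CK\log^2(1/\delta)$, then some $(\epsilon,\delta)$-DP mechanism satisfies $\mathbb E\|M(S)-\hat\theta(S)\|^2\le C\ell^*_\rho(S)$ for every sample $S$.*

The mechanism replaces Steps 2–4 by a single threshold test with bounded noise. It never selects a variable with zero discrepancy.

## 4 Discussion

Tailoring budgets, as suggested in [SSR24], can improve the worst-case price from order at least $\min\{d,K\}$ to order $\log K$. Under zCDP and the conditions of Theorem 1, no method improves on (1) to first order. This includes methods based on trimming, nonlinear regularization or correlated noise.

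The results have three limitations. First, the constants are asymptotic and our remainder decays slowly. The application in [SSR24] has $K\approx4.4$, where Table 1 should not be read numerically. Second, the loss treats all variables on a common scale and excludes sampling error. Third, when $d\gg K$ and the sample size is only polynomial, we locate the leading constant only between $1/2$ and $2$.

## A Proofs

### A.1 Two Lemmas for the Lower Bounds

**Lemma 2.** *Let $L_W\le N/(2n)$, let $t\ge1$ be an integer, and let $\mathcal J$ be a family of subsets of $[d]$ containing $\emptyset$. In each case below there are samples $S_c$ and $S_J$, $J\in\mathcal J$, such that $S_J$ differs from $S_c$ in at most $t$ records and*

$$
\ell^*_\rho(S_J)\le\tau^2(|J|+d/K)^2 .\tag{4}
$$

*(a) If $n\ge2Kt$, we can take $S_c=S_\emptyset$ and $\hat\theta(S_J)-\hat\theta(S_\emptyset)=t\Delta\mathbf 1_J$.*

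*(b) If $n\ge2Kt|\mathcal J|$, we can arrange that $\hat\theta(S_J)-\hat\theta(S_\emptyset)=2t\Delta\mathbf 1_J$.*

*Proof.* Let $T=t$ in (a) and $T=t|\mathcal J|$ in (b). Give $T$ *heavy* records the weight $U_W$, and give the remaining *light* records the weight $(N-TU_W)/(n-T)$. Since $TU_W\le N/2$, the light weight lies in $[N/(2n),N/n]$. The weights sum to $N$.

For (a), let the heavy records of $S_J$ respond $U_Y\mathbf 1_J$ and the light records respond 0.

For (b), reserve a group of $t$ heavy records for each $J\in\mathcal J$. In $S_c$, the group for $J$ responds $U_Y\mathbf 1_{J^c}$. Obtain $S_J$ from $S_c$ by changing that group's responses to $U_Y\mathbf 1_J$. In all samples, let every light record respond with the average heavy response of $S_\emptyset$. Then

$$
\hat\theta(S_J)-\hat\theta(S_c)=t\Delta(2\cdot\mathbf 1_J-\mathbf 1_{[d]}),
$$

which gives the stated difference.

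In both cases, for $j\notin J$ the heavy and light records of $S_J$ have the same average in variable $j$. Since the weights sum to $N$, this gives $x_j=0$. Taking $\lambda=\mathbf 1_{J^c}$ in (2) proves (4). ∎

Write $\zeta(\pi)=\sqrt{2\log(1/\pi)}$, with $\zeta(0)=\infty$. The following is a standard consequence of (P4).

**Lemma 3.** *Let $P,P'$ be the output laws of a $\rho$-zCDP mechanism on samples differing in at most $t\ge1$ records, and let $u=t\sqrt{2\rho}$. Then $\zeta(P'(F))\le u+\zeta(P(F))$ for every event $F$.*

*Proof.* Hölder's inequality and (P4) give $P(F)\le(P'(F)e^{\alpha u^2/2})^{1-1/\alpha}$ for $\alpha>1$. Let $z=\zeta(P'(F))$. The claim is clear if $z\le u$ or $z=\infty$. Otherwise, $\alpha=z/u$ gives $P(F)\le e^{-(z-u)^2/2}$. ∎

### A.2 Proof of Proposition 1

Let $s=\lceil d/K\rceil$, and let $J$ index the $s$ smallest budgets. Each of them is at most $\rho/(d-s+1)\le2\rho/d$. Apply Lemma 2(a) with $\mathcal J=\{\emptyset,J\}$ and $t=\lceil\sqrt{d/\rho}\rceil\le2\sqrt{d/\rho}$.

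For $j\in J$, the laws $P,P'$ of the $j$-th output on the two samples have KL divergence at most 8. The Bretagnolle–Huber inequality gives $\int\min(dP,dP')\ge e^{-8}/2$. The targets differ by $t\Delta$, so the two mean squared errors sum to at least $(t\Delta)^2e^{-8}/4\ge d\tau^2e^{-8}/2$.

Summing over $J$ and using (4), we get $2\mathcal R(M)(2s)^2\ge sd\,e^{-8}/2$. The result follows because $d/s\ge\kappa/2$. ∎

### A.3 Proof of Theorem 1

Write $P_c$ and $P_J$ for the output laws on the samples of Lemma 2, and put $u=t\sqrt{2\rho}$. When Lemma 2(b) is used, let $Y=(M-\hat\theta(S_\emptyset))/(2t\Delta)$. Since $t\Delta=u\tau$, (4) gives

$$
\mathbb E_J\|Y-\mathbf 1_J\|^2\le\mathcal R(M)\,\frac{(|J|+d/K)^2}{4u^2}.\tag{5}
$$

**The case $d\le K$.** Let $\eta=1/\Lambda$ and $\omega=2\zeta(\eta/2)$. Let $t$ be the largest integer with $u<h_0/2-\omega$. For large $K$ we have $1\le t\le\sqrt{\Lambda/\rho}$ and $u\ge h_0/2-\omega-\sqrt2$. Apply Lemma 2(b) to the family consisting of $\emptyset$ and the $d$ singletons. Since $\omega=O(\sqrt{\log\Lambda})$ and $h_0\ge2\sqrt\Lambda$, it suffices to prove

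$$
\mathcal R(M)>\frac{4u^2(1-\eta)^2}{(1+d/K)^2}.
$$

Suppose not. Then (5) gives

$$
\mathbb E_{\{j\}}\|Y-\mathbf 1_{\{j\}}\|^2\le(1-\eta)^2,\qquad\mathbb E_\emptyset\|Y\|^2\le(d/K)^2 .
$$

Let $F_j=\{\|Y-\mathbf 1_{\{j\}}\|^2\le1-\eta\}$ and $F=\bigcup_jF_j$. Markov's inequality gives $P_{\{j\}}(F_j)\ge\eta$. On $F_j$ we have $2Y_j\ge\eta+\|Y\|^2$, and hence both $Y_j\ge\eta/2$ and $Y_j^2\ge\eta\|Y\|^2$. It follows that at most $1/\eta$ of the events $F_j$ occur together, and that

$$
P_\emptyset(F)\le P_\emptyset(\|Y\|\ge\eta/2)\le(2/\eta)^2(d/K)^2.\tag{6}
$$

Put $z=\zeta(P_c(F))$ and $w=u+\omega$. Lemma 3, applied between each $S_{\{j\}}$ and $S_c$, gives

$$
P_c(F)\ge\eta\sum_jP_c(F_j)\ge\eta\,d\,e^{-(u+\zeta(\eta))^2/2}.
$$

Therefore

$$
z^2+a_0^2\le(u+\zeta(\eta))^2+\zeta(\eta)^2\le w^2.\tag{7}
$$

Lemma 3, applied between $S_c$ and $S_\emptyset$, gives $\zeta(P_\emptyset(F))\le u+z$. Together with (6), this yields

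$$
2\sqrt{\log(K/d)}\le u+z+\sqrt2\,\zeta(\eta/2)\le w+z .
$$

Also $w\ge a_0$ by (7), so $w+z\ge b_0$. The function $y\mapsto y+a_0^2/y$ is increasing for $y\ge a_0$. Using (7) again,

$$
2w=(w+z)+\frac{w^2-z^2}{w+z}\ge(w+z)+\frac{a_0^2}{w+z}\ge h_0 .
$$

This contradicts the choice of $t$.

**The case $d>K$.** Here $\Gamma=2\Lambda$. Let

$$
s=\lceil d\Lambda/K\rceil,\qquad g=\lfloor d/s\rfloor,\qquad t=\big\lfloor\sqrt{s\Lambda/(2\rho)}\big\rfloor .
$$

For large $K$ we have $K/(4\Lambda)\le g\le K/\Lambda$, $1\le t\le\Lambda\sqrt{d/(K\rho)}$, and $\sqrt{s\Lambda}-\sqrt2\le u\le\sqrt{s\Lambda}$.

Take $s$ disjoint blocks of $g$ variables. Let $\mathcal J$ contain $\emptyset$ and all sets consisting of one variable from each block. Then $|\mathcal J|\le K^s$, so Lemma 2(b) applies.

Draw $J=\{j_1,\dots,j_s\}$ with independent uniform members, and run $M$ on $S_J$. By independence and (P4), the mutual informations satisfy

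$$
\sum_iI(j_i;Y)\le I(J;Y)\le\mathbb E\,\mathrm{KL}(P_J\,\|\,P_c)\le u^2/2\le s\Lambda/2 .
$$

Let $\pi$ be the posterior probability vector of $j_i$ given $Y$. The mean squared error of $Y$ on block $i$ is at least the posterior variance $\mathbb E(1-\|\pi\|^2)$, which is at least $\mathbb E(1-\max_l\pi_l)$. The last quantity is the smallest probability of guessing $j_i$ wrongly. By Fano's inequality, it is at least $1-(I(j_i;Y)+\log2)/\log g$. Summing over the blocks,

$$
\mathbb E\|Y-\mathbf 1_J\|^2\ge s-\frac{s\Lambda/2+s\log2}{\log g}\ge s\Big(\frac12-\frac{C\log\Lambda}{\Lambda}\Big).
$$

Since $s+d/K\le s(1+1/\Lambda)$, (5) gives $\mathcal R(M)\ge2\Lambda(1-C\log\Lambda/\Lambda)$.

Under the weaker condition on $n$, use Lemma 2(a) and $Y=(M-\hat\theta(S_\emptyset))/(t\Delta)$. The argument is the same, with $u^2$ in place of $4u^2$ in (5). ∎

### A.4 Proof of Theorem 2

**Privacy.** By (3), every order statistic of the $|x_j|$, overall or within a bin, has sensitivity at most $\sqrt{2\rho_0}$. We condition each step on the earlier private outputs and on the bin assignment, which depends on the data only through $s$.

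- Step 1 costs $\rho_0/r^2$ by (P2).
- In Step 2, $v$ has at most $s$ nonzero entries. On adjacent samples it therefore changes in at most $2s$ entries, each by at most $2\sqrt{2\rho_0}$. Since $2\sqrt2\le3$, the cost is at most $\rho_0/r^2$ by (P1).
- Steps 3 and 5 each cost $\rho_0/r^2$ by (P1).
- Step 4 adds standard normal noise to $\Phi/\sqrt\nu$ in each of $\nu$ bins. By Lemma 1 it costs $\rho_0$.

By (P3), the total is $\rho_0(1+4/r^2)=\rho$.

**Reduction.** By the calculation that led to (2),

$$
\tau^{-2}\,\mathbb E\|M-\hat\theta\|^2\le r^2\,\mathbb E\big(d/K+|\hat J|\big)^2+\mathbb E\sum_{j\notin\hat J}x_j^2 .\tag{8}
$$

Let $q=\frac K{K-1}\sqrt{\ell^*_{\rho_0}(S)}/\tau$ and $\bar q=\max\{q,1\}$. An optimal $\lambda$ in (2) satisfies $d/K+\sum_j(1-\lambda_j)\le q$ and $\sum_j\lambda_j^2x_j^2\le q^2$. Put $J=\{j:\lambda_j<1/r\}$ and $k=|J|$. Since $r\ge2$,

$$
d/K\le q,\qquad k+d/K\le(1+2/r)q\le2q,\qquad\|x_{J^c}\|\le rq .\tag{9}
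$$

**The scale.** We claim that, for any choice of $r\ge2$, Step 1 satisfies

$$
\mathbb E\,m_s^2\le Cr^2\bar q,\qquad\mathbb E\,s^i\le C\bar q^{\,i}\quad(i=1,2,3).\tag{10}
$$

Let $s_1=\min\{d,k+\lceil\bar q\rceil\}\le4\bar q$. If $s_1<d$, at least $\bar q$ of the $s_1+1$ largest $|x_j|$ lie outside $J$. Then (9) gives $m_{s_1}\le r\sqrt{\bar q}$, which also holds when $s_1=d$. Hence $\psi_{s_1}\le3r\sqrt{\bar q}$, and

$$
\mathbb E\,e^{\psi_s/(2r)}=\frac{\sum_ll^{-2}}{\sum_ll^{-2}e^{-\psi_l/(2r)}}\le2s_1^2e^{\psi_{s_1}/(2r)}\le e^{C\sqrt{\bar q}} .
$$

By Jensen's inequality, $\mathbb E\exp\big(\psi_s/(2r\sqrt{\bar q})\big)\le e^C$. Both $m_s$ and $r\sqrt s$ are at most $\psi_s$, so (10) follows.

**The size of $\hat J$.** We claim that

$$
\mathbb E|\hat J|^2\le Cr^{12}q^2.\tag{11}
$$

Let $W_1=\#\{j:Z_j>2\sqrt\Lambda\}$ and $W_2=\#\{j:Z''_j>a\}$. These are binomial variables. The Gaussian tail bound gives

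$$
\mathbb EW_1\le d/K^2\le\min\{q,q^2\},\qquad\mathbb EW_2\le d/\kappa\le\bar q,
$$

and a binomial variable satisfies $\mathbb EW^2\le\mathbb EW+(\mathbb EW)^2$. At most $s$ variables have $v_j>0$, and at most one in each bin has $|x_j|>A'_\beta$. Thus $|J_1|\le s+W_1$ and $|J_2|\le B+W_2$. With (10), this proves (11) when $q\ge1/2$.

If $q<1/2$, then (9) gives $k=0$, $d<K$ and $\|x\|_\infty\le r$. Hence $|J_1|\le W_1$, so $\mathbb E|J_1|^2\le2q^2$. Moreover, $J_2$ is empty unless some $Z'_\beta$ exceeds $b-r\ge b_0$. Given $s$, this event is independent of $W_2$ and has probability at most $Be^{-b_0^2/2}\le B(d/K)^2\le Bq^2$. Therefore

$$
\mathbb E|J_2|^2\le q^2\,\mathbb E\big[B(2B^2+4)\big]\le Cr^{12}q^2,
$$

which completes the proof of (11).

**The missed variables.** We now bound $\mathbb E\sum_{j\in J\setminus\hat J}x_j^2$. We may assume $k\ge1$, so that $q\ge1/2$ and $\bar q\le2q$. By Cauchy–Schwarz, $a^2/b\le a_0^2/b_0+r^4$, so $h\le h_0+2r^4\le C\sqrt\Lambda$. Assign each $j\in J\setminus\hat J$ to the first of the following four classes that applies, and write $\beta$ for its bin.

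*(i) $|x_j|\le m_s$.* This class contributes at most $k\,\mathbb Em_s^2\le Cr^2q^2$.

*(ii) Bin $\beta$ contains another variable $l$ with $|x_l|>m_s$.* There are at most $s$ such variables overall. Given $s$, this event therefore has probability at most $s/B=r^{-4}$, and it is independent of $Z_j$. Since $j\notin J_1$,

$$
|x_j|\le m_s+3r\sqrt s\,\big(2\sqrt\Lambda+1+|Z_j|\big).
$$

By (10), the class contributes at most $kr^{-4}\cdot Cr^2q\Lambda\le Cq^2\Lambda/r^2$.

*(iii) Bin $\beta$ is funded.* Now $A_\beta=|x_j|$ and $A'_\beta\le m_s$. One of the two tests in Step 4 has failed. Since $p=b/h$, $\min\{a,b\}\ge r^4$ and $\nu\le B$, either failure implies

$$
|x_j|+|\xi_\beta|\le h\sqrt\nu+D_j,\qquad D_j=m_s+|\xi_\beta|+\frac{h\sqrt B}{r^4}\big(|Z'_\beta|+|Z''_j|\big).
$$

Because the bin is funded, the left side is at least $(1+1/r)h\sqrt\nu$. Hence $h\sqrt\nu\le rD_j$ and $|x_j|\le2rD_j$. By (10), $\mathbb ED_j^2\le Cq(r^6+\Lambda/r^4)$. The class contributes at most $Cq^2(r^8+\Lambda/r^2)$.

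*(iv) Bin $\beta$ is not funded.* Since $\nu$ is maximal, $\tilde A_\beta<h'\sqrt{\nu+1}$, and so $|x_j|\le h'\sqrt{\nu+1}+|\xi_\beta|$.

Let $f$ be the number of funded bins that contain no member of $J$. The other $\nu-f$ funded bins each contain a member of $J$, so this class has at most $k-\nu+f$ members. Taking the Euclidean norm of $\tilde A$ over those $f$ bins gives

$$
h'f\le h'\sqrt{\nu f}\le\|x_{J^c}\|+\|\xi\|\le rq+\|\xi\|.
$$

By the triangle and arithmetic–geometric mean inequalities, the norm of $x$ on this class is at most

$$
h'\sqrt{(\nu+1)(k-\nu+f)}+\Xi\ \le\ \frac{h'(k+1)}2+\frac{rq+\|\xi\|}{2}+\Xi,
$$

where $\Xi^2=\sum_{j\in J}\xi_{\beta(j)}^2$. By (10),

$$
\mathbb E\|\xi\|^2=r^2\,\mathbb EB^2\le Cr^{10}q^2,\qquad\mathbb E\,\Xi^2=kr^2\,\mathbb EB\le Cr^6q^2 .
$$

The class therefore contributes at most $\big(h'(k+1)/2+Cr^5q\big)^2$.

**Conclusion.** For $k\ge1$ we have $(k-1)(1-\kappa/K)\ge0$, which rearranges to

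$$
\frac{k+1}2\le\frac{k+\kappa/K}{1+\kappa/K}.
$$

Our choice of $r$ ensures $r^{16}\le C\Lambda\le C\Gamma$. Using (9) and $h\le h_0+2r^4$, we obtain $h'(k+1)/2\le(1+C/r)\sqrt\Gamma\,q$. Class (iv) thus contributes at most $(1+C/r)\Gamma q^2$.

The remaining terms of (8) come from classes (i)–(iii), from $\|x_{J^c}\|^2$, and from the first term, which is controlled by (11). Together they are at most $Cq^2(r^{14}+\Lambda/r^2)\le C\Gamma q^2/r^2$. Finally, $\ell^*_{\rho_0}\le(\rho/\rho_0)\ell^*_\rho$, so

$$
\tau^2q^2\le\Big(\frac K{K-1}\Big)^2\Big(1+\frac4{r^2}\Big)\ell^*_\rho(S)\le\Big(1+\frac Cr\Big)\ell^*_\rho(S).
$$

Hence $\mathbb E\|M-\hat\theta\|^2\le(1+C/r)\,\Gamma\,\ell^*_\rho(S)$, and $r\ge\Lambda^{1/16}$ gives the theorem. ∎

### A.5 Proof of Theorem 3

We use the following result [DK22, Theorem 2.2 and Corollary 2.3 with $p=2$]. There is an absolute constant $C_1$ such that, for $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $g\ge C_1\log^2(1/\delta)$, some distribution on $[-R,R]$ with

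$$
R=C_1\sigma\sqrt{g\log(1/\delta)}/\epsilon
$$

has this property: adding independent draws from it to any $g$ queries of sensitivity $\sigma$ is $(\epsilon,\delta)$-DP.

Set $r=2$ and $\rho_0=\rho/C_2$, and compute $\tau$ and $x$ with $\rho_0$. By (P5), we can choose the absolute constant $C_2\ge1$ so that Steps 1 and 5 of Algorithm 1 are each $(\epsilon/3,\delta/3)$-DP.

Run Step 1 and form $v_j=(|x_j|-m_s)_+$. Add to every $v_j$ an independent draw of the bounded noise, calibrated for privacy $(\epsilon/3,\delta/3)$, sensitivity $\sigma=2\sqrt{2\rho_0}$ and $g=2s+\lceil d/K\rceil$ queries. The hypothesis on $d$ makes $g$ large enough, and $R\le C\sqrt{s+d/K}$. For any adjacent pair, at most $2s\le g$ entries of $v$ differ. The other noisy entries are independent of these and have the same law under both samples. This step is therefore $(\epsilon/3,\delta/3)$-DP.

Let $\hat J$ contain the variables whose noisy value exceeds $R$, and run Step 5. By basic composition, the whole mechanism is $(\epsilon,\delta)$-DP.

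A variable with $v_j=0$ is never selected, so $|\hat J|\le s$. Every unselected variable has $|x_j|\le m_s+2R$. Define $q$, $J$ and $k$ as in A.4, and note that $q\ge d/K\ge1$. Then (8), (9) and (10) give

$$
\tau^{-2}\,\mathbb E\|M-\hat\theta\|^2\le4\,\mathbb E(q+s)^2+4q^2+2q\,\mathbb E(m_s+2R)^2\le Cq^2 .
$$

Since $\tau^2q^2\le4\ell^*_{\rho_0}(S)\le4C_2\,\ell^*_\rho(S)$, the proof is complete. ∎
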